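# Asymmetric Independence versus Logistic Regression: Detection Power with Any Number of Risk Factors

Claude

*Autonomous unpublished manuscript*

**Summary.** The outcome of a test for interaction depends on the model chosen to represent no interaction. Yu, Miller, Langefeld, Herrington and Wang proved that, for two binary factors that interact synergistically, their Asymmetric Independence Model (AIM) gives a larger likelihood ratio statistic than logistic regression (LR). Here we prove this ordering for any number of factors, each with any number of ordered levels, when the factors are independent among controls. The result holds under a wider condition, which is preserved when factors are missing or replaced by noisy surrogates, and it comes with a lower bound on the gap. We also determine exactly when no condition on the distribution of the factors is needed: there must be two factors, and one of them must be binary. Finally, we show that the antagonistic half of the earlier theorem is false as stated, and we prove a corrected version for many factors.

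# 1 Introduction

In case-control studies, interaction among risk factors is commonly tested by comparing a baseline model with the saturated model. Two baselines with the same number of parameters can give very different answers on the same data. LR takes the log-odds of disease to be additive over the factors. AIM (Yu(2015)) takes the log-probability of health to be additive. Their likelihood ratio statistics, or deviances, are referred to the same chi-squared distribution, so the baseline with the larger deviance gives the smaller p-value. We ask when the two deviances can be ordered in advance.

**The Two-Factor Comparison**

Let $p_{00},p_{01},p_{10},p_{11}$ be the risks for two binary factors, with $p_{01},p_{10}\ge p_{00}$. Let $p'_{11}$ be the value that LR extrapolates from the first three. Theorem 4 of (Yu(2015)) states that AIM has the larger deviance if $p_{11}\ge p'_{11}$ (synergy), and that LR has the larger deviance if $p_{11}<p'_{11}$ (antagonism).

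**Theoretical Limitations of the Two-Factor Comparison**

*It covers only four cells.* Genotypes have three levels, exposures are often graded, and studies involve many factors. The experiments in (Yu(2015)) include ternary variables and five-way interactions, but the proof does not. It constructs an LR model that fits at least as well as AIM in every cell. Section 3 shows that in larger synergistic tables such a model need not exist, and that the conclusion itself can fail.

*The antagonistic statement is incorrect.* Take $p_{00}=1/2$ and $p_{01}=p_{10}=3/4$, so that $p'_{11}=9/10$. At $p_{11}=9/10$ the LR deviance is zero. The AIM deviance is positive, because an exact AIM fit requires $p_{11}=7/8$. By continuity, AIM still has the larger deviance when $p_{11}$ is slightly below $9/10$.

In the next section we: i) decompose the difference of the deviances exactly; ii) use the decomposition to order them for any number of factors and levels; iii) derive consequences for missing factors, surrogates and sample size; and iv) treat antagonistic interactions and quantitative factors.

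# 2 Detection Power of AIM and LR with Many Factors

Consider $N\ge2$ factors, with $X_i\in\{0,\dots,J_i-1\}$ and $J_i\ge 2$. Each cell $x=(x_1,\dots,x_N)$ contains $a(x)>0$ cases and $b(x)>0$ controls. These numbers need not be integers, so the results apply to population proportions as well as to counts. Put $w=a+b$ and $p=a/w$, and write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$. A model $q$, with $0<q(x)<1$, has negative log-likelihood

$$L(q)=-\langle a,\log q\rangle-\langle b,\log(1-q)\rangle. \tag{1}$$

A function is *additive* if it has the form $\sum_i f_i(x_i)$. The LR baseline consists of all $q$ with $\log\frac{q}{1-q}$ additive, and the AIM baseline of all $q$ with $\log(1-q)$ additive. The deviances are

$$D_{\rm LR}=2\Big(\min_{\rm LR}L-L(p)\Big),\qquad D_{\rm AIM}=2\Big(\min_{\rm AIM}L-L(p)\Big).$$

Both have $\prod_iJ_i-1-\sum_i(J_i-1)$ degrees of freedom.

A function $f$ is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Equivalently, every two-factor interaction contrast between adjacent levels is nonnegative. We call the table **synergistic** if $\log\frac{p}{1-p}$ is nondecreasing and supermodular. For two binary factors this is exactly the hypothesis of (Yu(2015)).

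"Margins" will always mean one-way margins. For a table $\mu$, let $\mu^\perp$ be the product table with the same margins. We write $\mu\succeq\nu$ if $\langle\mu-\nu,f\rangle\ge0$ for every supermodular $f$. Our general result uses two assumptions.

**Assumption 1:** the function $\omega=a/b^\perp$ is nondecreasing, and $\log\omega$ is supermodular.

**Assumption 2:** $b^\perp\succeq b$.

Assumption 2 says that the factors are independent or negatively dependent among controls. When they are independent, $\omega$ is the odds of disease and Assumption 1 is just synergy.

**Synthetic Controls**

The AIM likelihood depends on the controls only through their margins. We can therefore replace the controls by any table with those margins, and we choose the one that makes LR fit exactly. Let $\psi(t)=\log(1+e^t)$.

**Theorem 1:** *For any table, there is a unique additive $h$ such that $b^*=ae^{-h}$ has the same margins as $b$. Put $r=e^h/(1+e^h)$ and*

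$$S=\langle b^*-b,\psi(h)\rangle,$$

*and let $G$ be the AIM deviance of the table with cases $a$ and controls $b^*$. Then*

$$D_{\rm AIM}-D_{\rm LR}=2S+G+2\Big(L(r)-\min_{\rm LR}L\Big). \tag{2}$$

*The last two terms are nonnegative, and $G>0$ if and only if $h$ depends on at least two factors.*

*Proof:* See Appendix A.

**Synergistic Interactions**

The following is our main result.

**Theorem 2:** *Suppose that either*

*(i) Assumptions 1 and 2 hold, with $N$ and $J_1,\dots,J_N$ arbitrary; or*

*(ii) the table is synergistic and has shape $2\times J$, with arbitrary cell totals.*

*Then $b^*\succeq b$ and $S\ge0$. Hence*

$$D_{\rm AIM}-D_{\rm LR}\ \ge\ 2S+G\ \ge\ 0. \tag{3}$$

*We have $G>0$ if $\omega$ in case (i), or $p$ in case (ii), depends on at least two factors. Moreover, $L(q)\ge L(r)+S$ for every $q$ such that $\log(1-q)$ is supermodular.*

*Proof:* See Appendix B.

**Corollary 1:** *Assumptions 1 and 2 hold in each of the following settings.*

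*(a) The table is synergistic and the factors are independent among controls.*

*(b) The factors have a product distribution $W$ in the population, the population risk $\pi$ is nondecreasing with $\log\pi$ supermodular, and $a=c_1W\pi$, $b=c_0W(1-\pi)$ for arbitrary sampling rates $c_0,c_1>0$.*

*In both settings, $D_{\rm AIM}>D_{\rm LR}$ whenever the risk depends on at least two factors.*

*Proof:* See Appendix C.

*Comments:* 1) Case (ii) with $J=2$ contains the synergistic half of the earlier theorem and adds a bound on the gap. The exception to strictness is necessary, since both deviances vanish when the risk depends on only one factor. 2) Setting (b) asks for synergy of risk ratios, which is stronger than synergy of odds ratios. Section 3 shows that the weaker condition does not suffice there. 3) The two tests have different null hypotheses. As in (Yu(2015)), we compare their p-values, and we do not claim that either test is valid under the other's null.

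**Unmeasured and Surrogate Risk Factors**

Suppose we observe $X'_i$ in place of $X_i$. Given the true factors and the disease status, the $X'_i$ are independent, with laws $K_i(X_i,\cdot)$ on finite ordered sets. Every observed level is assumed attainable. Call $K_i$ *order-preserving* if

$$K_i(l,k)K_i(l',k')\ge K_i(l,k')K_i(l',k)\qquad(l<l',\ k<k').$$

Examples are exact measurement, the merging of adjacent levels, and any binary surrogate positively correlated with a binary factor. A missing factor corresponds to a single observed level.

**Corollary 2:** *If the true factors satisfy Assumptions 1 and 2 and every $K_i$ is order-preserving, then the observed factors satisfy both assumptions. Thus (3) holds for the observed table.*

*Proof:* See Appendix C.

**Power and Sample Size**

**Corollary 3:** *Let $(a,b)$ have total mass one and satisfy Theorem 2 with $G>0$. Denote its deviances by $\delta_{\rm AIM}>\delta_{\rm LR}$. Sample $n$ subjects, either independently from $(a,b)$, or independently within the two groups with $\lfloor n\sum_x a(x)\rfloor$ cases. There are constants $C,c>0$ such that the sample deviances satisfy*

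$$P(D_{\rm AIM}>D_{\rm LR})\ge1-Ce^{-cn}.$$

*If $\delta_{\rm LR}>0$, the smallest sample sizes attaining any fixed power in $(0,1)$ satisfy*

$$n_{\rm AIM}/n_{\rm LR}\to\delta_{\rm LR}/\delta_{\rm AIM}<1$$

*as the significance level tends to zero.*

The sample itself therefore need not satisfy the assumptions.

The last assertion of Theorem 2 also covers other baselines. If a population follows AIM and cases are sampled at $\kappa$ times the rate of controls, the sample odds are $\kappa(e^u-1)$ with $u$ positive and additive. Another common baseline takes the odds themselves to be additive.

**Corollary 4:** *In either setting of Corollary 1, the baseline with odds $\kappa(e^u-1)$, for any fixed $\kappa\ge1$, has deviance at least $D_{\rm LR}+2S$. So does the baseline with additive odds.*

*Proof of Corollaries 3 and 4:* See Appendix D.

**Antagonistic Interactions**

The reverse ordering holds when antagonism is measured against AIM.

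**Theorem 3:** *Suppose that $p$ is nondecreasing and $\log(1-p)$ is supermodular. If $w$ is a product table, or if the table has shape $2\times J$, then $D_{\rm LR}\ge D_{\rm AIM}$. The inequality is strict if $p$ depends on at least two factors.*

*Proof:* See Appendix E.

**Applicability for Quantitative Factors**

Suppose that the levels carry scores $t_i(0)<\dots<t_i(J_i-1)$, such as allele counts, and that both baselines use predictors of the form $\beta_0+\sum_i\beta_it_i(x_i)$. The alternative remains the saturated model.

**Theorem 4:** *If Assumptions 1 and 2 hold and $\log\omega$ is convex in each score separately, then $D_{\rm AIM}\ge D_{\rm LR}$ for these baselines. The inequality is strict if $\omega$ depends on at least two factors.*

*Proof:* See Appendix F.

# 3 Counterexamples

Case (i) of Theorem 2 restricts the joint distribution of the factors, while case (ii) does not. Some such restriction is unavoidable.

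**Theorem 5:**

*(i) For every shape $J_1\times\dots\times J_N$ other than $2\times J$ and $J\times2$, there is a synergistic table with $D_{\rm AIM}<D_{\rm LR}$.*

*(ii) For every $N\ge4$, there is such a table with binary factors in which $w$ is a product table.*

*Proof:* See Appendix G.

Together, Theorems 2(ii) and 5(i) classify the shapes for which synergy alone orders the deviances. Theorem 5(ii) shows that, in Corollary 1(a), independence among controls cannot in general be replaced by independence in the population.

# 4 Illustration on a Real Dataset

Table 4 of (Yu(2015)) concerns thrombophilic mutation, oral contraceptive use and venous thrombosis. The synthetic controls are found by solving one quadratic equation.

| mutation | contraceptive | cases $a$ | controls $b$ | synthetic controls $b^*$ |
|---|---|---|---|---|
| − | − | 118 | 444 | 451.74 |
| − | + | 86 | 166 | 158.26 |
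| + | − | 42 | 33 | 25.26 |
| + | + | 51 | 7 | 14.74 |

The odds ratio between the two factors is 1.67 among cases and 0.57 among controls, and Assumptions 1 and 2 both hold. We obtain $2S\approx4.86$, a lower bound on the gap that requires neither maximum likelihood fit. The reported p-values, 0.021 for LR and 0.00062 for AIM, correspond to a gap of about 6.4.

# 5 Related Work and Discussion

The closest earlier result is Theorem 4 of (Yu(2015)); see also (Yu(2019)). The idea of comparing AIM with an auxiliary LR model other than the maximum likelihood fit comes from its proof. AIM has the form of the simple independent action model (Weinberg(1986)) and the noisy-OR model (Pearl(1988)). The power of tests for additive and multiplicative interaction between two binary factors is studied in (Greenland(1983)) and (VanderWeele(2012)). We know of no earlier ordering of the AIM and LR deviances for larger tables.

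Our tools are classical. The table $b^*$ is obtained by raking (Deming(1940)). The same construction appears in entropy balancing (Hainmueller(2012)), and $h$ minimizes the calibration loss of (Tan(2017)). Assumption 2 is the negative superadditive dependence of (Hu(2000)), and it follows from negative association (Christofides(2004)). Independence among controls is familiar from case-only analysis (Piegorsch(1994)). The step added here is identity (2), which turns a comparison of two maximized likelihoods into a correlation inequality.

One case is not settled here. Suppose the factors are independent in the population and synergy holds only on the odds scale. The ordering holds for $2\times J$ tables and can fail for $N\ge4$. We do not know whether it holds for the other two-factor shapes, or for $N=3$.

# 6 Conclusions

Under synergy, AIM gives a p-value at most that of LR for any number of ordered factors that are independent among controls. The inequality is strict as soon as two factors affect risk, and the ordering survives missing factors and order-preserving measurement error. Without a condition on the distribution of the factors, the ordering is guaranteed precisely for two factors of which one is binary.

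# 7 Supplementary

**Appendix A: Proof of the Deviance Decomposition**

We first record three elementary properties.

* Both baselines are relatively closed in the open unit cube, and $L$ tends to infinity at its boundary. So the minima are attained, and a deviance vanishes only if $p$ belongs to the baseline.
* Each minimized loss is a minimum of linear functions of $(a,b)$, hence concave. So the deviances are continuous on positive tables. They are also homogeneous of degree one.
* For convex $F$ and $\alpha,\beta>0$, we have $F(t+\alpha+\beta)+F(t)\ge F(t+\alpha)+F(t+\beta)$. Hence $F(h)$ is supermodular when $h$ is additive and either nondecreasing or nonincreasing. If $F$ is strictly convex and $h$ is additive, then $F(h)$ is additive exactly when $h$ depends on at most one factor.

Let $V$ be the space of additive functions. For positive tables $\mu,\nu$, the function

$$h\mapsto\langle\mu,e^{-h}\rangle+\langle\nu,h\rangle \tag{4}$$

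is strictly convex on $V$ and tends to infinity with $\|h\|$. Its unique minimizer is characterized by $\langle\mu e^{-h}-\nu,f\rangle=0$ for all $f\in V$, which is equality of margins. Taking $\mu=a$ and $\nu=b$ gives $h$ and $b^*$.

Let $L^*$ be the loss (1) for the table $(a,b^*)$. The saturated fit for that table is $a/(a+b^*)=r$. For any $q$,

$$L(q)=L^*(q)+\langle b^*-b,\log(1-q)\rangle.$$

Since $\log(1-r)=-\psi(h)$, this gives $L^*(r)=L(r)+S$. Therefore

$$L(q)=L(r)+S+\big(L^*(q)-L^*(r)\big)+\langle b^*-b,\log(1-q)\rangle. \tag{5}$$

For an AIM model $q$ the last term vanishes, and the minimum of $L^*(q)-L^*(r)$ over such $q$ is $G/2$. This proves (2). The last term of (2) is nonnegative because $r$ is an LR model. Finally, $G=0$ exactly when $\psi(h)\in V$, that is, when $h$ depends on at most one factor.

The derivation of (2), and of the criterion $\psi(h)\in V$, uses only that $V$ is a linear space containing the constants.

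Q.E.D.

**Appendix B: Proof of the Ordering for Synergistic Interactions**

A nonnegative function $\mu$ is *log-supermodular* if $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$. A table is *associated* if, after normalization, any two nondecreasing functions have nonnegative covariance under it. We use the following published results on finite products of chains.

* **Fact 1** (Fortuin(1971)). A positive log-supermodular table is associated.
* **Fact 2** (Christofides(2004)). If $\mu$ is associated, then $\mu\succeq\mu^\perp$.
* **Fact 3** (Karlin(1980)). Summing a nonnegative log-supermodular function over some of its coordinates gives a log-supermodular function.

We also need a lemma, proved at the end of this Appendix.

*Lemma 1:* Let $\mu,\nu$ be positive $2\times J$ tables with the same margins. Suppose $\log(\mu/\nu)=f-h$, where $h$ is additive and $f$ is nondecreasing and supermodular. Then:

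1. $\mu\succeq\nu$;
2. $\langle\mu-\nu,F(h)\rangle\ge0$ for every $F$ that is convex on an interval containing the values of $h$;
3. $\max h\le\max f$;
4. if $f$ depends on both factors, so does $h$.

We now prove Theorem 2.

*Case (i).* Write $h=\sum_ih_i(x_i)$, and let $\lambda_i$ be the distribution of $X_i$ among controls. Write $(l,y)$ for the cell with $x_i=l$ and remaining coordinates $y$. Since $a=\omega b^\perp$, equality of the $i$-th margins of $b^*$ and $b$ reads

$$e^{h_i(l)}=\sum_y\omega(l,y)\prod_{j\ne i}\lambda_j(y_j)e^{-h_j(y_j)}.$$

The weights on the right are positive and do not involve $l$. So $h_i$ is nondecreasing, and it is nonconstant if $\omega$ depends on $x_i$. In particular, $\psi(h)$ is supermodular.

Next, $\log b^*=\log\omega+\log b^\perp-h$ is supermodular, because the last two terms are additive. Facts 1 and 2, equality of margins, and Assumption 2 give

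$$b^*\succeq(b^*)^\perp=b^\perp\succeq b.$$

Applying this to $\psi(h)$ yields $S\ge0$.

*Case (ii).* Apply Lemma 1 with $\mu=b^*$, $\nu=b$, $f=\log(a/b)$ and $F=\psi$. This gives $b^*\succeq b$ and $S\ge0$, and shows that $h$ depends on both factors if $p$ does.

In both cases, (3) and the statement about $G$ follow from Theorem 1. If $\log(1-q)$ is supermodular, the last two terms of (5) are nonnegative, so $L(q)\ge L(r)+S$.

Q.E.D.

*Proof of Lemma 1:* Write $h(i,j)=\alpha i+\beta_j$ and

$$z_j=\mu(1,j)-\nu(1,j)=\nu(0,j)-\mu(0,j),$$

so that $\sum_jz_j=0$. If all $z_j$ vanish, then $\mu=\nu$ and $h=f$, and all four claims hold. Otherwise both signs occur.

The difference $f(1,j)-h(1,j)$ has the sign of $z_j$, and $f(0,j)-h(0,j)$ has the opposite sign. Thus $z_j$ has the sign of $d_j-\alpha$, where $d_j=f(1,j)-f(0,j)$ is nonnegative and nondecreasing in $j$. It follows that $\alpha>0$, and that

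$$z_j<0<z_k\quad\Longrightarrow\quad j<k\ \text{ and }\ \beta_j<f(0,j)\le f(0,k)<\beta_k. \tag{6}$$

This proves claim 4.

For any $g$, put $\Delta_j=g(1,j)-g(0,j)$. Then $\langle\mu-\nu,g\rangle=\sum_jz_j\Delta_j$. This sum is nonnegative if $\Delta_j\le\Delta_k$ whenever $z_j<0<z_k$. By (6), that condition holds for supermodular $g$. It also holds for $g=F(h)$, since $F(\beta+\alpha)-F(\beta)$ is nondecreasing in $\beta$. This proves claims 1 and 2.

Finally, $h(0,j)<h(1,j)$ for all $j$. If $z_j\ge0$, then $h(1,j)\le f(1,j)$. If $z_j<0$, choose $k$ with $z_k>0$; by (6), $h(1,j)<h(1,k)<f(1,k)$. This proves claim 3.

Q.E.D.

**Appendix C: Proofs for Independent, Missing and Surrogate Factors**

*Proof of Corollary 1:* In setting (a), $b=b^\perp$ and $\omega=p/(1-p)$, so the claims are immediate.

In setting (b), both assumptions are unchanged by rescaling $a$ or $b$, so we may take $c_0=c_1=1$. We have

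$$\omega(x)\ \propto\ \frac{\pi(x)}{\prod_iE_W[1-\pi\mid X_i=x_i]}.$$

Each factor in the denominator is nonincreasing. Hence Assumption 1 holds, and $\omega$ depends on every factor on which $\pi$ depends.

For Assumption 2, consider the distribution $a^\perp+b^\perp$. It is generated by drawing the disease status $C$ and then drawing the factors independently given $C$. Each factor is stochastically larger among cases, since $E_W[\pi\mid X_i]$ is nondecreasing. For nondecreasing $f,g$,

$$\operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g\mid C)+\operatorname{Cov}\big(E[f\mid C],E[g\mid C]\big)\ge0.$$

The first term is nonnegative by Fact 1. The second is nonnegative because both conditional means are nondecreasing in $C$.

Thus $a^\perp+b^\perp$ is associated. It has the margins of $W$, so Fact 2 gives $a^\perp+b^\perp\succeq W=a+b$. Also $a\succeq a^\perp$, by Facts 1 and 2. For every supermodular $f$, therefore,

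$$\langle b^\perp-b,f\rangle\ge\langle a-a^\perp,f\rangle\ge0.$$

Q.E.D.

*Proof of Corollary 2:* Let $K=\prod_iK_i$. The observed tables are $a'=aK$ and $b'=bK$, and $(b')^\perp=b^\perp K$.

An order-preserving kernel has monotone likelihood ratios, so it is stochastically increasing. We can thus write $X'_i=T_i(X_i,U_i)$, with independent uniform variables $U_i$ and with $T_i$ nondecreasing in its first argument. If $f$ is supermodular, then so is

$$Kf(x)=Ef\big(T_1(x_1,U_1),\dots,T_N(x_N,U_N)\big).$$

Hence $\langle(b')^\perp-b',f\rangle=\langle b^\perp-b,Kf\rangle\ge0$, which is Assumption 2.

The function $a(x)K(x,x')$ is log-supermodular in $(x,x')$. By Fact 3, $a'$ is log-supermodular, and so is $\omega'=a'/(b')^\perp$. Moreover,

$$\omega'(x')=E[\omega(X)\mid X'=x'],$$

where $X$ is drawn from the normalized table $b^\perp$. This conditional law is a product. Its $i$-th factor is proportional to $\lambda_i(\cdot)K_i(\cdot,x'_i)$, which is stochastically increasing in $x'_i$. So $\omega'$ is nondecreasing, and Assumption 1 holds.

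Q.E.D.

**Appendix D: Proofs for Sample Size and Other Baselines**

*Proof of Corollary 3:* For samples with zero counts, define the deviances using infima and $0\log0=0$. Let $D$ be either sample deviance and $\delta$ its population value. Apply Hoeffding's inequality to the cell counts, and use the continuity and homogeneity from Appendix A. For each $\varepsilon>0$ this gives

$$P(|D/n-\delta|>\varepsilon)\le C_\varepsilon e^{-c_\varepsilon n}. \tag{7}$$

The first claim follows.

Let $k\to\infty$ be the common critical value, and fix $0<\eta<1$. By (7), the power at $n=\lceil(1+\eta)k/\delta\rceil$ tends to one. Also by (7), there is an $n_0$, independent of $k$, such that the power is below the target for $n_0\le n\le(1-\eta)k/\delta$. For $n<n_0$ the power is eventually zero, because the model $q=1/2$ shows that $D\le2n\log2$. So the required sample size is asymptotic to $k/\delta$.

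Q.E.D.

*Proof of Corollary 4:* Each baseline has the form $q=Q(u)$, with $Q$ increasing and $u$ positive and additive. We first make $u$ nondecreasing without increasing $L$, using the monotone minimizer argument of (Topkis(1978)).

In both settings there is a product table $W=\prod_iW_i$ such that $A=a/W$ is nondecreasing and $B=b/W$ is nonincreasing. In setting (a), take $W=b$. Fix $i$ and write $u(l,y)=u_i(l)+v(y)$. Then $L=\sum_lW_i(l)\Lambda_l(u_i(l))$, where

$$\Lambda_l(t)=-\sum_y\Big(\prod_{j\ne i}W_j(y_j)\Big)\Big[A(l,y)\log Q(t+v(y))+B(l,y)\log\big(1-Q(t+v(y))\big)\Big].$$

For $l'>l$, the difference $\Lambda_{l'}-\Lambda_l$ is nonincreasing in $t$. Let $s_l$ be the largest minimizer of $\Lambda_l$ among the values taken by $u_i$. For any such value $t<s_l$,

$$\Lambda_{l'}(s_l)-\Lambda_{l'}(t)\le\Lambda_l(s_l)-\Lambda_l(t)\le0,$$

so $s_{l'}\ge s_l$. Replacing $u_i(l)$ by $s_l$ keeps $u$ positive and does not increase $L$. Repeat this for each factor.

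Now $\log(1-Q(t))$ equals $-\log(\kappa e^t-\kappa+1)$ or $-\log(1+t)$. For $\kappa\ge1$, both are convex on $t>0$. So $\log(1-q)$ is supermodular, and Theorem 2 gives $L(q)\ge L(r)+S\ge\min_{\rm LR}L+S$.

Q.E.D.

**Appendix E: Proof of the Ordering for Antagonistic Interactions**

By (4), there is an additive $g$ such that $\tilde b=we^g$ has the margins of $b$. Put $\varphi(t)=-\log(1-e^t)$, which is strictly convex on $t<0$. We claim that

$$g<0,\qquad\langle b-\tilde b,\varphi(g)\rangle\ge0, \tag{8}$$

and that $g$ depends on at least two factors if $p$ does.

For a $2\times J$ table, reverse the order of both factors. Then $f=\log(1-p)$ is negative, nondecreasing and supermodular. The claims follow from Lemma 1 with $\mu=b$, $\nu=\tilde b$ and $h=g$.

If $w$ is a product table, then $\tilde b=b^\perp$ and

$$e^{g(x)}\propto\prod_iE_w[1-p\mid X_i=x_i].$$

So $g$ is nonincreasing and depends on the same factors as $p$. The table $b=w(1-p)$ is log-supermodular, so $b\succeq\tilde b$ by Facts 1 and 2. The indicator of the bottom cell $0$ is supermodular, which gives $\tilde b(0)\le b(0)<w(0)$. Hence $g\le g(0)<0$. The function $\varphi(g)$ is supermodular, and (8) follows.

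Now $q=1-e^g$ is an AIM model. Let $\tilde L$ be the loss for the table $(w-\tilde b,\tilde b)$, whose saturated fit is $q$. For any model $s$,

$$\tilde L(s)-L(s)=-\Big\langle b-\tilde b,\log\frac{s}{1-s}\Big\rangle.$$

The right side vanishes for LR models, and it equals $\langle b-\tilde b,\varphi(g)\rangle$ for $s=q$. Thus

$$\min_{\rm LR}L=\min_{\rm LR}\tilde L\ \ge\ \tilde L(q)\ \ge\ L(q)\ \ge\ \min_{\rm AIM}L.$$

If $g$ depends on at least two factors, then $q$ is not an LR model, and the first inequality is strict.

Q.E.D.

**Appendix F: Proof of the Ordering for Quantitative Factors**

Apply Appendix A with $V$ the space of affine functions of the scores. We obtain $h=\beta_0+\sum_i\beta_it_i$ such that $b^*=ae^{-h}$ has the same total and the same mean scores as $b$. Identity (2) holds, so it suffices to prove $S\ge0$ and to check strictness.

The ratio of the $i$-th margins of $b^*$ and $b$ has the form

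$$\rho_i(l)=e^{-\beta_it_i(l)}\sum_y\omega(l,y)\gamma(y),\qquad\gamma(y)>0.$$

Under $\lambda_i$ it satisfies $E(\rho_i-1)=E[(\rho_i-1)t_i]=0$. A nondecreasing, nonconstant $\rho_i$ would have positive covariance with $t_i$. Hence $\beta_i\ge0$, and $\beta_i>0$ if $\omega$ depends on $x_i$.

Each summand of $\rho_i$ is the exponential of a convex function of the score. So $\rho_i$ extends to a continuous convex function on $[t_i(0),t_i(J_i-1)]$, and $I=\{\rho_i\le1\}$ is a nonempty closed interval. Given a convex $F$ on the real line, let $\ell$ be the line that agrees with $F$ at the endpoints of $I$. If $I$ is a point, take a supporting line there. Then $(\rho_i-1)(F-\ell)\ge0$ at every score, and so

$$E[\rho_iF(t_i)]\ge E[F(t_i)].$$

The function $\psi(h)$ is convex in each score. Replacing one margin at a time therefore gives $\langle(b^*)^\perp,\psi(h)\rangle\ge\langle b^\perp,\psi(h)\rangle$. Also, $\psi(h)$ is supermodular and $b^*$ is log-supermodular. Facts 1 and 2 and Assumption 2 now give

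$$\langle b^*,\psi(h)\rangle\ge\langle(b^*)^\perp,\psi(h)\rangle\ge\langle b^\perp,\psi(h)\rangle\ge\langle b,\psi(h)\rangle.$$

So $S\ge0$. If two of the slopes $\beta_1,\dots,\beta_N$ are positive, then $\psi(h)\notin V$ and $G>0$.

Q.E.D.

**Appendix G: Construction of the Counterexamples**

*Enlarging a table.* Map a larger shape onto a smaller one by merging adjacent levels and ignoring extra factors. Divide the cases and controls of each small cell equally among its preimages. This preserves synergy.

It also preserves both deviances. Additive predictors on the small table pull back with the same loss. Conversely, averaging an additive predictor over each set of preimages gives an additive predictor on the small table. This does not increase the loss, because both losses are convex in their predictors. The saturated loss is unchanged.

It therefore suffices to treat the shapes $3\times3$ and $2\times2\times2$ in part (i), and $N=4$ in part (ii).

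*Part (i).* We specify odds $o$ and a set of heavy cells. Put $b=1$ on the heavy cells, $b=\varepsilon$ elsewhere, and $a=ob$.

For the shape $3\times3$, the heavy cells are those off the diagonal, and

$$o=\begin{pmatrix}3&3&3\\3&3&7\\5&11&26\end{pmatrix}.$$

The table is synergistic. The AIM model $1/(1-q_{ij})=\alpha_i\beta_j$, with $\alpha=(1,2,3)$ and $\beta=(2,4,4)$, fits every heavy cell. No LR model does, because

$$o_{01}o_{12}o_{20}=105\ne99=o_{10}o_{21}o_{02}.$$

For the shape $2\times2\times2$, the heavy cells are $100,101,010,011$, and the odds are as follows.

| $x$ | 000 | 001 | 100 | 010 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $o$ | 3 | 3 | 3 | 5 | 5 | 7 | 11 | 26 |

These odds are nondecreasing. The six face inequalities are $15\ge15$, $78\ge77$, $21\ge9$, $130\ge55$, $33\ge15$ and $78\ge35$, so the table is synergistic. The AIM model $1/(1-q)=2\cdot2^{x_1}3^{x_2}2^{x_3}$ fits every heavy cell. No LR model does, because $7/3\ne11/5$.

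In both examples, $D_{\rm AIM}=O(\varepsilon)$. In contrast, $D_{\rm LR}$ is at least the minimum deviance on the heavy cells alone. That minimum is attained, so it is a positive constant independent of $\varepsilon$. Hence $D_{\rm AIM}<D_{\rm LR}$ for small $\varepsilon$.

*Part (ii).* On $\{0,1\}^4$, with $\tau>1$ and $\gamma,\varepsilon>0$, put

$$w=(\tau-1)^{x_1+x_2},\qquad\sigma=e^{-\gamma(x_1+x_2)(x_3+x_4)},\qquad a=\frac{w}{1+\varepsilon\sigma},\qquad b=w-a.$$

Then $w$ is a product table. The log-odds are $-\log\varepsilon+\gamma(x_1+x_2)(x_3+x_4)$, so the table is synergistic. Put $\nu=w\sigma$ and $t^*=\nu^\perp/w$.

Write an LR model as $1/(1+\varepsilon t)$, with $\log t$ additive. Its loss is

$$-\langle b,\log(\varepsilon t)\rangle+\langle w,\log(1+\varepsilon t)\rangle.$$

Add the constant $\langle b,\log\varepsilon\rangle$ and divide by $\varepsilon$. As $\varepsilon\to0$, these convex functions of $\log t$ converge pointwise, hence locally uniformly, to $\langle w,t\rangle-\langle\nu,\log t\rangle$. The limit has the unique minimizer $t^*$. So the maximum likelihood fits satisfy $t_\varepsilon\to t^*$.

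For small $\varepsilon$, $1-\varepsilon t_\varepsilon$ is an AIM model, and

$$\begin{aligned}\min_{\rm LR}L-L(1-\varepsilon t_\varepsilon)&=\langle w,\log(1+\varepsilon t_\varepsilon)\rangle+\langle a,\log(1-\varepsilon t_\varepsilon)\rangle\\&=\varepsilon^2\big(\langle\nu,t^*\rangle-\langle w,(t^*)^2\rangle\big)+o(\varepsilon^2)\\&=\varepsilon^2\langle\nu-\nu^\perp,t^*\rangle+o(\varepsilon^2).\end{aligned}$$

It remains to choose $\tau$ and $\gamma$ so that $\langle\nu-\nu^\perp,t^*\rangle>0$. By continuity it suffices to do this at $\gamma=\infty$, where $\nu$ is $w$ restricted to $\{(x_1+x_2)(x_3+x_4)=0\}$.

This table has mass $Z=\tau^2+3$. After normalization, $X_1$ and $X_2$ have mean $\tau(\tau-1)/Z$, while $X_3$ and $X_4$ have mean $2/Z$. Thus $t^*$ is a positive multiple of

$$t=\Big(\frac{\tau}{\tau+3}\Big)^{x_1+x_2}\Big(\frac{2}{\tau^2+1}\Big)^{x_3+x_4}.$$

Keeping only the cells with $x_3=x_4=0$ in the first expectation, we find

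$$E_\nu t\ge\frac{\tau^2+3}{(\tau+3)^2},\qquad E_{\nu^\perp}t=\Big(\frac{\tau^3+6\tau+9}{Z(\tau+3)}\Big)^2\Big(\frac{\tau^4+2\tau^2+5}{Z(\tau^2+1)}\Big)^2.$$

Consequently,

$$\frac{E_\nu t}{E_{\nu^\perp}t}\ge\frac{(\tau^2+3)^5(\tau^2+1)^2}{(\tau^3+6\tau+9)^2(\tau^4+2\tau^2+5)^2}=1+\tau^{-2}+O(\tau^{-3}),$$

which exceeds one for large $\tau$. Choose such a $\tau$, then a sufficiently large finite $\gamma$, and then a sufficiently small $\varepsilon$.

Q.E.D.
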